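# Subsampling a fixed fraction of the data: a phase transition at one half

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A subsampling distribution centered at its own mean may settle down even when each subsample contains a fixed fraction $\rho$ of the data. We ask for which statistics this happens, assuming only symmetry in the observations and convergence in law. For $\rho<1/2$, it happens for some centering exactly when the statistic is, along subsequences, a sum of asymptotically normal Hoeffding components and a noise sensitive term. The centering is then asymptotically normal. For every $\rho\ge 1/2$ this fails, and the subsampling mean can have any compactly supported limit law. We determine all pairs of a fraction and a limiting subsampling distribution for which normality is forced. As an application, at any fraction, the delete-$d$ jackknife histogram is consistent only for asymptotically linear statistics.

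**KEYWORDS**

Subsampling, half-sampling, Hoeffding decomposition, noise sensitivity, jackknife histogram, Carlson's theorem

## 1. Introduction

Subsampling estimates the law of a statistic by recomputing it on subsets of size $b$ of the $n$ observations. Politis and Romano (1994) proved that it works for essentially every statistic with a limit law, under two conditions: $b/n\to0$ and $\tau_b/\tau_n\to0$, where $\tau_n$ is the rate of convergence. Bertail et al. (2023) center the subsample values at their own mean, since the full-sample statistic may be too costly to compute. They observe that such a centering can remove the second condition. In their Section 3.4, they also discuss taking $b$ as large as possible before the subsampling quantiles become erratic. This raises a question about the first condition: *for which statistics does the recentered subsampling distribution keep a nonrandom limit when $b/n\to\rho\in(0,1)$?*

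Sufficient conditions are classical. Wu (1990) proved asymptotic normality of the jackknife histogram for means, U-statistics of degree two and statistics admitting a suitable expansion; see also Shao and Wu (1989). The necessary conditions that we know of assume some structure from the start. Giné and Zinn (1989), Mammen (1992) and Janssen and Pauls (2003) show that resampling a *linear* statistic is correct only under a central limit theorem. Beran (1997) relates bootstrap success to a convolution structure in locally asymptotically normal parametric models.

In this paper the statistic is an arbitrary symmetric measurable function, and the answer depends on $\rho$. Below $1/2$, a nonrandom limit forces a decomposition into a Gaussian part and a part that is noise sensitive in the sense of Benjamini et al. (1999). From half-sampling on, the centering can be non-Gaussian, and we give the exact condition on the limit under which this is possible. The transition comes from the freedom to recenter: it disappears under the traditional centering at the full-sample statistic.

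The value $1/2$ enters through Carlson's theorem on entire functions, applied to the effect of adding $k$ influential observations. A second step uses Hadamard's factorization, as in Cramér's decomposition theorem for the normal law. We then follow the method of second order Poincaré inequalities (Chatterjee, 2009; Last et al., 2016). The counterexamples use the alternating identity behind the estimator of Good and Toulmin (1956).

Section 2 gives the definitions and the main results. Section 3 draws consequences for the consistency of subsampling, and Section 4 contains examples. All proofs are in the Appendix.

## 2. Subsampling with a fixed fraction

### 2.1. Definition

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on a standard Borel space, and let $\underline X_n=(X_1,\dots,X_n)$. The law $P$ may depend on $n$. Let $b=b_n$, and let $T_b$ be a real statistic, symmetric in its $b$ arguments. Put $S_n=\tau_b(T_b-\theta)$, with $\tau_b>0$ and $\theta$ deterministic. We assume

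$$S_n\Rightarrow K, \tag{B1}$$

$$b/n\longrightarrow\rho\in(0,1). \tag{B2}$$

For a symmetric function $f$ of $b$ observations, $f(I)$ is its value on the subsample $I$. We write $U_nf$ for its average over the $q=\binom nb$ subsamples $I\subset[n]=\{1,\dots,n\}$.

A *centering* $\widehat\theta_n$ is any measurable function of $\underline X_n$, possibly depending on $P$. The main example is the subsampling mean $U_nT_b$. We write $c_n=\tau_b(\widehat\theta_n-\theta)$ and

$$K_b(x\mid\underline X_n)=q^{-1}\sum_I1\{\tau_b(T_b(I)-\widehat\theta_n)\le x\}.$$

The property under study is that, for some nonrandom probability law $H$,

$$K_b(\cdot\mid\underline X_n)\longrightarrow H\quad\text{weakly, in probability.}\tag{B3}$$

Nothing changes if $K_b$ is replaced by a Monte Carlo version with a number of draws tending to infinity.

Let $f=\sum_{k\ge0}f^{[k]}$ be the Hoeffding decomposition of a square integrable $f$. The following definitions concern real symmetric functions of $b$ observations.

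**Definition 1.** A sequence $G_n$ is *Gaussian with spectrum* $(\sigma_k^2)_{k\ge1}$ if $EG_n=0$, $EG_n^2\to\sigma^2=\sum_k\sigma_k^2<\infty$, and for every $k\geq1$,
$$E(G_n^{[k]})^2\to\sigma_k^2,\qquad G_n^{[k]}\Rightarrow\mathcal N(0,\sigma_k^2).$$
A sequence $Z_n$ is *noise sensitive* if $\|(e^{itZ_n})^{[k]}\|_2\to0$ for all real $t$ and all $k\ge1$.

Point masses count as normal laws. We denote by $H_a$ the translate of $H$ by $a$.

**Definition 2.** The pair $(\rho,H)$ is *rigid* if $\rho<1/2$, or if there is no $a\ne0$ such that $H_a\ge(1-\rho)H$ as measures.

**Remark.** *If $H$ has all exponential moments, then $(\rho,H)$ is rigid for every $\rho$. Indeed, integrating $e^{\xi x}$ against $H_a\ge(1-\rho)H$ gives $e^{\xi a}\ge1-\rho$ for all real $\xi$, so $a=0$.*

### 2.2. Statistics whose subsampling distribution has a nonrandom limit

**Theorem 1.** *Assume **B1** and **B2**.*

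*(i) If **B3** holds and $(\rho,H)$ is rigid, then $c_n\Rightarrow\mathcal N(a,s^2)$ for some $a\in\mathbb R$ and $s\ge0$. Moreover, every subsequence has a further subsequence along which*
$$S_n=G_n+Z_n,\qquad c_n=a+U_nG_n+o_P(1),\tag{1}$$
*where $G_n$ is Gaussian with some spectrum $(\sigma_k^2)$, and $Z_n$ is noise sensitive with some limit law $Q$.*

*(ii) Conversely, for any $\rho\in(0,1)$, a representation (1) implies **B3** and $c_n\Rightarrow\mathcal N(a,s^2)$, with*
$$s^2=\sum_{k\ge1}\rho^k\sigma_k^2,\qquad K=\mathcal N(0,\sigma^2)*Q,\qquad H=\mathcal N(-a,\sigma^2-s^2)*Q.\tag{2}$$

In particular, when $\rho<1/2$, a nonrandom limit for the mean-centered subsampling distribution implies a central limit theorem for the subsampling mean. No moment or smoothness condition is needed.

**Remark.** *The decomposition of $S_n$ does not involve the fraction. Along the subsequences in (i), a statistic satisfying **B3** at one fraction below $1/2$ therefore satisfies it, suitably recentered, when subsampled from $n'$ observations with $b/n'$ tending to any limit in $(0,1)$.*

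### 2.3. What happens from one half on

Rigidity is exactly the right condition in Theorem 1.

**Theorem 2.** *Assume **B2**, and let $P$ be uniform on $[0,1]^2$.*

*(i) If $(\rho,H)$ is not rigid, there are a statistic and a centering satisfying **B1** and **B3**, with limit $H$, such that $c_n$ converges to a nondegenerate two-point law.*

*(ii) If $\rho\ge1/2$ and $\nu$ is any compactly supported law, there is a statistic satisfying **B1** and **B3**, with $\widehat\theta_n=U_nT_b$ and $H$ logistic, such that $c_n\Rightarrow\nu$.*

One restriction survives at all fractions.

**Theorem 3.** *Under **B1** to **B3**, $c_n$ converges in law. Its limit $\nu$ has all exponential moments and satisfies $K=H*\nu$.*

## 3. Consequences for the consistency of subsampling

### 3.1. Centering at the full-sample statistic

**Corollary 1.** *Assume **B2**, $\tau_n(T_n-\theta)\Rightarrow K$, **B1** with the same $K$, and that $\tau_b/\tau_n$ has a finite positive limit. If **B3** holds with $\widehat\theta_n=T_n$, then $K$ is normal and the conclusion of Theorem 1(i) holds, whatever the value of $\rho$.*

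### 3.2. Finite population corrections

The jackknife histogram estimates $K$ by dividing the recentered subsample values by $\sqrt{1-\rho}$. More generally, call $\kappa>0$ a *valid correction* if **B3** holds for some centering with $H(x)=K(x/\kappa)$.

**Corollary 2.** *Assume **B1** and **B2**, with $K$ nondegenerate.*

*(i) A valid correction satisfies $\sqrt{1-\rho}\le\kappa\le1$. If $\kappa=1$, then $S_n$ is noise sensitive. If $\kappa<1$, then $K$ is normal.*

*(ii) The correction $\sqrt{1-\rho}$ is valid if and only if*
$$S_n=m+\sum_{i=1}^b\psi_n(X_i)+o_P(1),$$
*where $m$ is constant, $E\psi_n(X_1)=0$, $bE\psi_n(X_1)^2$ converges, and Lindeberg's condition holds.*

Part (ii) is a converse, for arbitrary symmetric statistics, to the sufficiency results of Wu (1990) at a fixed fraction.

## 4. Some examples

**A nonlinear statistic.** Let $X_i\sim\mathcal N(0,I_d)$ with $d=d_n\to\infty$, and let $S_n$ be $\sum_{i<j\le b}\langle X_i,X_j\rangle$ divided by its standard deviation. Lyapunov's theorem, applied across coordinates, shows that $S_n$ is Gaussian with $\sigma_2^2=\sigma^2=1$. Thus **B3** holds for the mean centering. The valid correction is $\sqrt{1-\rho^2}$, and the usual one inflates the variance by the factor $1+\rho$.

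**Cube-root limits.** Suppose that $K$ has tails $O(e^{-c|x|^3})$, as Chernoff's distribution does. Any convolution factor $H$ of $K$ has all exponential moments, and $K$ has no nondegenerate normal factor. By (2), unless $S_n$ is noise sensitive, **B3** fails for every fraction and every centering.

**Pairs that are not rigid.** For $\rho\ge1/2$, these include the logistic, Laplace, Cauchy, exponential and Gumbel laws. The statistics in Theorem 2 are constructed to show sharpness. We do not classify all statistics satisfying **B3** for such pairs.

## Appendix A. Proofs

### A.1. Preliminaries

Let $h$ be the characteristic function of $H$. Condition **B3** is equivalent to
$$U_ne^{itS_n}=h(t)e^{itc_n}+o_P(1)\quad\text{for all }t.\tag{A1}$$
Under **B1** and **B3**, $c_n$ is tight, because $S_n(I)$ and $S_n(I)-c_n$ are tight for a random $I$. Taking expectations in (A1) shows that every subsequential limit law $\nu$ of $c_n$ satisfies $K=H*\nu$.

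**Hoeffding components.** For a symmetric, completely degenerate kernel $\psi$ of order $k$, write $\Sigma(\psi;I)=\sum_{A\subset I,|A|=k}\psi(X_A)$. Let $f_k$ be the kernel of $f^{[k]}$, and let $(b)_k$ denote a falling factorial. We use the identities (Hoeffding, 1948)
$$U_nf=\sum_k\frac{(b)_k}{(n)_k}\Sigma(f_k;[n]),\qquad \|U_nf\|_2^2=\sum_k\frac{(b)_k}{(n)_k}\|f^{[k]}\|_2^2,\tag{A2}$$
$$E\big[\Sigma(\psi;I)\overline{\Sigma(\psi;I')}\big]=\binom{|I\cap I'|}k\|\psi\|_2^2.\tag{A3}$$
The weights in (A2) tend to $\rho^k$ and are at most $(b/n)^k$. Su et al. (2026) interpret them as a low-pass filter.

**Poisson calculus.** Let $N$ be an independent Poisson variable with mean $n$. Then $Y=\{X_1,\dots,X_N\}$ is a Poisson process of intensity $\lambda=nP$, repeated values being treated as distinct points. For $A\subset Y$, put
$$\nabla_AF(Y)=\sum_{B\subset A}(-1)^{|B|}F(Y\setminus B).$$
We write $\nabla F$ for the vector $(\nabla_yF)_{y\in Y}$, with Euclidean norm $\|\nabla F\|$. We write $\nabla^2F$ for the matrix $(\nabla_{\{y,z\}}F)$ with zero diagonal. Its largest Euclidean row norm is $\|\nabla^2F\|_{\rm row}$.

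The following facts are in Last and Penrose (2017, Chapters 4, 12 and 18–20). The Mecke formula states that
$$E\sum_{y_1,\dots,y_k\in Y\text{ distinct}}\Phi(Y,y_1,\dots,y_k)=E\int\Phi(Y\cup\{y_1,\dots,y_k\},y_1,\dots,y_k)\,d\lambda^k.$$
If $J_j$ is the projection on the $j$th Wiener–Itô chaos, then
$$E\sum_{A\subset Y,|A|=k}|\nabla_AF|^2=\sum_j\binom jk\|J_jF\|_2^2.\tag{A4}$$
In particular $\operatorname{Var}F\le E\|\nabla F\|^2$, which is the Poincaré inequality. For a degenerate kernel $\psi$ of order $k$, $\Sigma(\psi;[N])$ belongs to the $k$th chaos.

Finally, let $Y'$ be obtained by keeping each point of $Y$ with probability $\alpha$ and adding an independent Poisson process of intensity $(1-\alpha)\lambda$. Mehler's formula reads $\Pi_\alpha F:=E[F(Y')\mid Y]=\sum_j\alpha^jJ_jF$. The definition of $\Pi_\alpha$ also gives
$$\nabla_y\Pi_\alpha F=E[1\{y\in Y'\}\nabla_yF(Y')\mid Y].\tag{A5}$$

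**Subsampling as thinning.** Put $p=(b+n^{2/3})/n$ and $r=p/(1-p)$, with $n$ large enough that $p<1$. Let $\omega_y$ be independent Bernoulli$(p)$ variables, and set
$$Y_\omega=\{y\in Y:\omega_y=1\},\qquad\eta_y=\frac{\omega_y-p}{1-p}.$$
The $\eta_y$ are centered with variance $r$. Let $e(Y)$ be the empirical law of $S_n$ over the $b$-subsets of $Y$, with $e(Y)=0$ if $|Y|<b$. Define
$$\mu_Y=E_\omega e(Y_\omega),\qquad g_t(Y)=\int e^{itx}\mu_Y(dx)=E_\omega f_t(Y_\omega),$$
where $f_t$ is the Fourier transform of $e$, so that $|f_t|\le1$. Conditioning on $\omega_y=0$ gives
$$\mu_Y\ge(1-p)\mu_{Y\setminus y}.\tag{A6}$$

**Lemma 1.** *Assume **B1** to **B3**.*

*(a) $g_t-U_ne^{itS_n}\to0$ in $L^2$. Hence $\mu_Y$, translated by $-c_n$, converges weakly to $H$ in probability.*

*(b) If $w(Y)=\int\phi\,d\mu_Y$ with $|\phi|\le1$, then $\sum_{|A|=k}|\nabla_Aw|^2\le r^k$ for every $Y$. If $w$ is a fixed polynomial in finitely many $g_t$, this sum is bounded uniformly in $n$ and $Y$.*

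*(c) If such a polynomial tends to a constant in probability, then $E\sum_{|A|=k}|\nabla_Aw|^2\to0$ for every $k\ge1$.*

The case $k=1$ of (b) is a form of the stability bound for bagging of Soloff et al. (2024).

*Proof.* (a) On $\{N\ge b\}$ we have $g_t=\Pr(\mathrm{Bin}(N,p)\ge b\mid N)\,U_Ne^{itS_n}$, and the first factor tends to 1 in probability. Since $(U_mf)_{m\ge b}$ is a reverse martingale, $\|U_mf-U_nf\|_2^2=|\|U_mf\|_2^2-\|U_nf\|_2^2|$. By (A2), this tends to 0 uniformly over $|f|\le1$ when $m/n\to1$.

(b) If $w=E_\omega f(Y_\omega)$, then $w(Y\setminus B)=E_\omega[f(Y_\omega)\prod_{y\in B}(1-\eta_y)]$. Therefore
$$\nabla_Aw=E_\omega\Big[f(Y_\omega)\prod_{y\in A}\eta_y\Big],\tag{A7}$$
and Bessel's inequality applies. For a product of $j$ such functions, use $j$ independent thinnings. Then (A7) holds with $\eta_y$ replaced by $1-\prod_{l\le j}(1-\eta_y^{(l)})$. These variables are again independent and centered, with bounded variance.

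(c) In (A4), each term with $j\ge1$ tends to 0. The sum over $j>L$ is $O(1/L)$ uniformly in $n$, by (b) and (A4) at order $k+1$. ∎

### A.2. No observation is influential

**Lemma 2.** *Let $\rho<1/2$, let $(\phi_j)$ be a bounded complex sequence, and put $\gamma_k=\sum_j\binom kj\rho^j(1-\rho)^{k-j}\phi_j$. If $|\gamma_k|$ is constant in $k\ge0$, then so is $\gamma_k$.*

*Proof.* We may assume $\gamma_0\ne0$. Choose $1<R<(1-\rho)/\rho$ and define
$$\gamma(z)=\frac1{2\pi i}\oint_{|w|=R}(1-\rho+\rho w)^z\sum_{j\ge0}\phi_jw^{-j-1}\,dw.$$
On the contour, $1-\rho+\rho w$ stays in a compact subset of the open right half-plane. So $\gamma$ is entire of exponential type, with type less than $\pi/2$ on the imaginary axis, and $\gamma(k)=\gamma_k$.

Carlson's theorem (Boas, 1954, Theorem 9.2.1) says that an entire function of exponential type, of type less than $\pi$ on the imaginary axis, is zero if it vanishes at the nonnegative integers. It yields $\gamma(z)\overline{\gamma(\bar z)}=|\gamma_0|^2$. Thus $\gamma$ has no zeros, and Hadamard's factorization gives $\gamma(z)=\gamma_0e^{i\beta z}$ with $\beta$ real.

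By binomial inversion, $\phi_j=\gamma_0w^j$, where $1-\rho+\rho w=e^{i\beta}$. Boundedness gives $|w|\le1$, and strict convexity of the disc gives $w=1$. ∎

In Lemmas 3 to 5, we assume **B1** to **B3** and that $(\rho,H)$ is rigid.

**Lemma 3.** *For every $t$, $\|\nabla g_t\|_\infty$ and $\|\nabla^2g_t\|_{\rm row}$ tend to 0 in probability.*

*Proof.* Write $g=g_t$, fix $\varepsilon>0$, and put
$$\mathcal A(Y)=\{y:|g(Y\cup y)-g(Y)|>\varepsilon\},\qquad\Lambda=\lambda(\mathcal A(Y)).$$

*Step 1: adding influential points.* By the Mecke formula, for $w\ge0$,
$$E\int_{\mathcal A(Y)^k}w(Y\cup\{y_1,\dots,y_k\})\,d\lambda^k=E[w(Y)m_k(Y)],\tag{A8}$$
where $m_k(Y)/k!$ counts the $k$-subsets $A\subset Y$ with $A\subset\mathcal A(Y\setminus A)$. We have $g(Y\setminus A)=\sum_{B\subset A}(-1)^{|B|}\nabla_Bg(Y)$. Hence each point of such an $A$ belongs to a set $B$ with $|B|\le k$ and $|\nabla_Bg|>2^{-k}\varepsilon$. Lemma 1(b) bounds the number of these sets, so $m_k\le C_k$ uniformly in $n$ and $Y$.

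Suppose that $\Pr(\|\nabla g\|_\infty>\varepsilon)$ does not tend to 0. This probability is at most $Em_1=E\Lambda$, and $E\Lambda^2=Em_2\le C_2$. So along a subsequence $\Pr(\Lambda>\delta)\ge\delta$ for some $\delta>0$. On this event, draw $y_1,y_2,\dots$ independently from $\lambda$ restricted to $\mathcal A(Y)$ and normalized. Write $y_A=\{y_i:i\in A\}$.

Let $d(Y)$ be the bounded Lipschitz distance from $\mu_Y$ to the set of translates of $H$. By (A8) and Lemma 1(a), for every finite $A\subset\mathbb N$ and $\varepsilon'>0$,
$$\Pr(\Lambda>\delta,\ d(Y\cup y_A)>\varepsilon')\le\delta^{-|A|}C_{|A|}\Pr(d(Y)>\varepsilon')\longrightarrow0.$$
A diagonal argument provides deterministic $Y,y_1,y_2,\dots$, depending on $n$, such that
$$d(Y\cup y_A)\to0\ \text{ for every finite }A,\qquad|g(Y\cup y_i)-g(Y)|>\varepsilon\ \text{ for every }i.\tag{A9}$$

*Step 2: the case $\rho<1/2$.* We have
$$g(Y\cup y_A)=\sum_{B\subset A}p^{|B|}(1-p)^{|A\setminus B|}\Phi_n(B),\qquad\Phi_n(B)=E_\omega f_t(Y_\omega\cup y_B).$$
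Along a subsequence, $\Phi_n$ converges pointwise to a function $\Phi$ from the finite subsets of $\mathbb N$ to the closed unit disc. For each $L$, Ramsey's theorem gives an infinite set on whose $j$-subsets $\Phi$ varies by at most $1/L$, for every $j\le L$.

Letting $L\to\infty$ along a subsequence, we obtain limiting values $\phi_j$ with $|\phi_j|\le1$. By (A9), their binomial transform satisfies $|\gamma_k|=|h(t)|$ for all $k$, and $|\gamma_1-\gamma_0|\ge\varepsilon$. This contradicts Lemma 2.

*Step 3: the other rigid case.* By (A9), $\mu_Y$ and $\mu_{Y\cup y_1}$ are within $o(1)$ of translates $H_{a_n}$ and $H_{a_n'}$. By (A6), $a_n'-a_n$ is bounded, and each of its limit points $a$ satisfies $H_a\ge(1-\rho)H$. Hence $a_n'-a_n\to0$, which contradicts the second part of (A9).

*Step 4: rows.* Apply (A7) and Bessel's inequality to the thinning variables in (A5). For $\alpha<1$, this gives
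$$\|\nabla^2\Pi_\alpha g\|_{\rm row}^2\le(1-\alpha)^{-1}E[\|\nabla g(Y')\|_\infty^2\mid Y].$$
The right side tends to 0 in $L^1$. On the other hand, (A4) and Lemma 1(b) give
$$E\|\nabla^2(g-\Pi_\alpha g)\|_{\rm HS}^2\le(1-\alpha)^2\sum_jj^4\|J_jg\|_2^2\le C(1-\alpha)^2.$$
Let $n\to\infty$ and then $\alpha\to1$. ∎

### A.3. Expansion of the centering

**Lemma 4.** *If $h(t)\ne0$ and $g=g_t$, the matrix $\Delta=g\nabla^2g-\nabla g(\nabla g)^{\mathsf T}$ satisfies $\|\Delta\|_{\rm op}\to0$ in probability.*

*Proof.* Suppose not. We use Lemma 3, and Lemma 1(c) for $|g|^2=g_tg_{-t}$. Along a subsequence, they provide deterministic configurations with $\|\Delta\|_{\rm op}\ge\varepsilon$ and
$$|g|\to|h(t)|,\qquad\varepsilon_n:=\|\Delta\|_{\rm row}\to0,\qquad\sum_{|A|=k}\big|\nabla_A|g|^2\big|^2\to0\quad(k\ge1).\tag{A10}$$
The real and imaginary parts of $\Delta$ are symmetric. So some real unit vector $u$ has $|u^{\mathsf T}\Delta u|\ge\varepsilon/2$. Its coordinates exceeding $\sqrt{\varepsilon_n}$ in modulus have $\ell^1$ norm at most $\varepsilon_n^{-1/2}$. Deleting them changes $u^{\mathsf T}\Delta u$ by at most $2\sqrt{\varepsilon_n}$. We may thus assume
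$$\|u\|\le1,\qquad\|u\|_\infty\to0,\qquad|u^{\mathsf T}\Delta u|\ge\varepsilon/3.$$

Put $u_A=\prod_{y\in A}u_y$ and, using (A7),
$$\varphi_n(z)=E_\omega\Big[f_t(Y_\omega)\prod_y(1+zu_y\eta_y)\Big]=\sum_Az^{|A|}u_A\nabla_Ag.$$
For $z$ in a compact set and $n$ large, $|1+zu_y\eta_y|\le1+u_y\eta_y\operatorname{Re}z+(u_y\eta_y\operatorname{Im}z)^2$. Hence $|\varphi_n(z)|\le\exp(r(\operatorname{Im}z)^2)$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $\varphi$ with
$$|\varphi(z)|\le\exp(C(\operatorname{Im}z)^2).\tag{A11}$$

The coefficient of $z^k$ in $\varphi_n(z)\overline{\varphi_n(\bar z)}$ is $\sum_{|B|+|B'|=k}u_Bu_{B'}\nabla_Bg\overline{\nabla_{B'}g}$. We compare it with the product rule
$$\sum_{|A|=k}u_A\nabla_A|g|^2=\sum_{|B\cup B'|=k}(-1)^{|B\cap B'|}u_{B\cup B'}\nabla_Bg\overline{\nabla_{B'}g}.\tag{A12}$$
The terms with $B\cap B'=\emptyset$ agree. In either sum, group the other terms according to $D=B\cap B'$. Since $\sum_Au_A^2\le e$, their total modulus is at most
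$$\sum_{D\ne\emptyset}|u_D|\Big(\sum_{B\supset D,\,|B|\le k}|u_{B\setminus D}||\nabla_Bg|\Big)^2\le e\,2^k\|u\|_\infty\sum_{j\le k}r^j\longrightarrow0.$$
For $k\ge1$, the left side of (A12) tends to 0 by (A10). Therefore $\varphi(z)\overline{\varphi(\bar z)}=|h(t)|^2$.

Hadamard's factorization now gives $\varphi(z)=\varphi(0)\exp(i\beta_1z+i\beta_2z^2)$ with $\beta_1,\beta_2$ real. By (A11), $\varphi$ is bounded on the line $\operatorname{Im}z=1$, so $\beta_2=0$. Thus
$$u^{\mathsf T}\Delta u=\varphi_n(0)\varphi_n''(0)-\varphi_n'(0)^2\longrightarrow0,$$
a contradiction. ∎

**Lemma 5.** *Every subsequence has a further subsequence with the following property. There are $a\in\mathbb R$, summable numbers $s_k^2$, and real degenerate kernels $\psi_{n,k}$ of order $k\ge1$ such that $V_{n,k}=\Sigma(\psi_{n,k};[n])$ satisfies $EV_{n,k}^2\to s_k^2$, $V_{n,k}\Rightarrow\mathcal N(0,s_k^2)$, and*
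$$\lim_{L\to\infty}\limsup_n\Pr\Big(\Big|c_n-a-\sum_{k\le L}V_{n,k}\Big|>\varepsilon\Big)=0\quad\text{for all }\varepsilon>0.\tag{A13}$$

*Proof. Step 1: a regular version of $c_n$.* Choose $t_0>0$ such that $h$ has no zero on $[0,t_0]$. For $t=t_0/j$ with $j$ a fixed positive integer, put $w_t=g_t/h(t)=e^{itc_n}+o_P(1)$. Since $w_t^j-w_{t_0}\to0$, Lemma 1(c) gives $\|\nabla(w_t^j)-\nabla w_{t_0}\|\to0$ in probability. By Lemma 3, $\nabla_y(w_t^j)=(jw_t^{j-1}+o_P(1))\nabla_yw_t$ uniformly in $y$. Together with Lemma 4, this yields
$$\|\nabla w_t\|\le Ct+o_P(1),\qquad\|\nabla^2w_t\|_{\rm op}\le C^2t^2+o_P(1),$$
with $C$ independent of $j$. For fixed $j$, these quantities and $\|\nabla^2w_t\|_{\rm HS}$ are uniformly bounded.

Set $M=\operatorname{Im}w_t/t=\sin(tc_n)/t+o_P(1)$. Let $V_{n,k}$ be the Hoeffding components of $U_n\operatorname{Im}(e^{itS_n}/h(t))/t$. By (A3), replacing $[n]$ by $[N]$ changes each of them by $o(1)$ in $L^2$. Lemma 1(a) and the geometric tail in (A2) then give
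$$\|J_kM-V_{n,k}\|_2\to0\quad\text{for every }k.\tag{A14}$$

Now let $j=j_n\to\infty$ slowly enough. Then (A14) still holds, $M-c_n\to0$ in probability, and
$$\begin{gathered}E\|\nabla M\|^4=O(1),\qquad E\|\nabla M\|_\infty^4\to0,\qquad E\|\nabla^2M\|_{\rm op}^4\to0,\\E\|\nabla^2M\|_{\rm row}^4\cdot E\|\nabla^2M\|_{\rm HS}^4\to0.\end{gathered}\tag{A15}$$
In particular $\sum_kk\|J_kM\|_2^2=O(1)$. Since $M$ is tight, $EM$ is bounded. Pass to a subsequence along which $EM\to a$ and $\|J_kM\|_2^2\to s_k^2$ for all $k$. This proves everything except normality.

*Step 2: concentration of gradients.* Given $Y$, draw $Y'$ and $Y''$ independently as in Mehler's formula, with parameters $\alpha,\alpha'\in(0,1]$. Their common part and their two remaining parts are independent Poisson processes. Regard $M'=M(Y')$ and $M''=M(Y'')$ as functionals of the resulting marked process, and put $\Xi=\langle\nabla M',\nabla M''\rangle$. By (A5),
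$$\langle\nabla\Pi_\alpha M,\nabla\Pi_{\alpha'}M\rangle=E[\Xi\mid Y].$$
Removing a point $z$ gives
$$\nabla_z\Xi=\nabla_zM'\nabla_zM''+(\nabla^2M'\,\nabla M'')_z+(\nabla^2M''\,\nabla M')_z-\sum_{y\ne z}\nabla_{\{y,z\}}M'\nabla_{\{y,z\}}M''.$$
The last term, as a vector in $z$, has norm at most $\|\nabla^2M'\|_{\rm row}\|\nabla^2M''\|_{\rm HS}$. So (A15) and the Poincaré inequality give $\operatorname{Var}\Xi\to0$.

Fix $k\ge1$ and put $F=J_kM$. By the Weierstrass theorem, there is a polynomial $\pi$ with $|\pi(2^{-l})-1\{l=k\}|\le\varepsilon$ for all $l\ge0$. The functional $W=\pi(\Pi_{1/2})M$ is a fixed linear combination of functionals $\Pi_\alpha M$. Hence $\operatorname{Var}(\|\nabla W\|^2)\to0$ and, by (A5), $E\|\nabla W\|_\infty^2\to0$. By (A4), $E\|\nabla(W-F)\|^2\le C\varepsilon^2$. As $\varepsilon$ is arbitrary,
$$\|\nabla F\|^2\to ks_k^2\ \text{ in }L^1,\qquad\|\nabla F\|_\infty\to0\ \text{ in }L^2.$$

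*Step 3: normality.* Polarizing (A4) at order 1 gives, for real $\xi$,
$$kE[Fe^{i\xi F}]=E\sum_y\nabla_yF\,\nabla_ye^{i\xi F}=i\xi E[e^{i\xi F}\|\nabla F\|^2]+O\big(E[\|\nabla F\|^2\min(1,\|\nabla F\|_\infty)]\big).$$
The error tends to 0, and $F$ is bounded in $L^2$. So the characteristic function $\chi$ of any limit law of $F$ solves $\chi'(\xi)=-s_k^2\xi\chi(\xi)$. Thus $F\Rightarrow\mathcal N(0,s_k^2)$, and (A14) completes the proof. ∎

### A.4. Subsampling a Gaussian sequence

We use two published results.

* For $1<m<\infty$, the Hoeffding projection of order $k$ is bounded on $L^m$ of a product probability space, with a bound depending only on $k$ and $m$ (Bourgain, 1980; Kwapień, 2010).
* Consider vectors of fixed length whose coordinates lie in Poisson chaoses of fixed positive orders. If their covariance matrices converge and the fourth cumulant of each coordinate tends to 0, they are asymptotically normal (Döbler et al., 2018, Theorem 1.7). The bound in that theorem does not depend on the intensity measure.

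The first result also bounds $J_k$ on $L^m$. To see this, write the Poisson process as a superposition of $l$ i.i.d. processes. The Hoeffding projection of order $k$ with respect to these keeps the part of each chaos kernel in which exactly $k$ of the $l$ labels occur. It converges strongly in $L^2$ to $J_k$ as $l\to\infty$, and Fatou's lemma applies.

**Lemma 6.** *Let $\ell=b$ or $\ell=n$. For $k\le L$, let $\psi_{n,k}$ be degenerate kernels of order $k$ such that $\Sigma(\psi_{n,k};[\ell])$ converges to a centered normal law, with convergence of the variance to that of the limit. Take finitely many index sets $I_{n,i}$, each of size $b$ or $n$. Then $(\Sigma(\psi_{n,k};I_{n,i}))_{k,i}$ is asymptotically centered normal, with the limiting covariance matrix, whenever that matrix converges.*

*Proof.* Suppose first that all sets have size $\ell$. Replace the size of each cell of their Venn diagram by an independent Poisson variable with that mean. By (A3), this changes each coordinate by $o(1)$ in $L^2$. Each coordinate is now an element $F$ of a chaos of one marked Poisson process, say the $k$th.

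Truncate $F$ at a level tending slowly to infinity. Since $F$ is asymptotically normal and $F^2$ is uniformly integrable, the truncated variable is bounded in $L^6$ and within $o(1)$ of $F$ in $L^2$. Its image under $J_k$ has the same two properties. The fourth cumulant of this image therefore tends to 0, and the theorem of Döbler et al. applies.

Sets of the other size are handled by averaging. If $\ell=b$ and $|I|=n$, then $\Sigma(\psi_{n,k};I)$ is $(n)_k/(b)_k$ times the mean of $\Sigma(\psi_{n,k};I')$ over the $b$-subsets $I'$ of $I$. Using $d$ random subsets gives mean square error $O(1/d)$, so some deterministic choice does as well. If $\ell=n$ and $|I|=b$, complete $I$ by $d$ disjoint blocks of $n-b$ new indices. The average of the $d$ resulting sums again has mean square error $O(1/d)$. Apply the first case along subsequences and let $d\to\infty$. ∎

**Lemma 7.** *Let $G_n$ be Gaussian with spectrum $(\sigma_k^2)$, and put $v=\sum_k(1-\rho^k)\sigma_k^2$.*

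*(a) $G_n\Rightarrow\mathcal N(0,\sigma^2)$, $U_nG_n\Rightarrow\mathcal N(0,\sigma^2-v)$, and $U_ne^{itG_n}=e^{itU_nG_n-vt^2/2}+o_P(1)$.*

*(b) If $R_n$ is symmetric and uniformly bounded, and $U_nR_n\to0$ in probability, then $U_n(R_ne^{itG_n})\to0$ in probability.*

*Proof.* By Definition 1, the components of $G_n$ of order above $L$ are small in $L^2$ for large $L$ and $n$. So we may assume that $G_n$ has bounded order.

(a) The first two claims follow from Lemma 6. Two independent random subsamples $I,I'$ satisfy $|I\cap I'|/b\to\rho$ in probability. By Lemma 6 and (A3), $G_n(I)-U_nG_n$ and $G_n(I')-U_nG_n$ converge jointly to independent $\mathcal N(0,v)$ variables. Hence $e^{-itU_nG_n}U_ne^{itG_n}$ has mean tending to $e^{-vt^2/2}$ and mean square modulus tending to $e^{-vt^2}$.

(b) Let $X^{(i)}$ be the sample with its $i$th observation redrawn, and put
$$\mathcal I(f)=\sum_kk\|f^{[k]}\|_2^2=\tfrac12\sum_{i\le b}E|f(X)-f(X^{(i)})|^2.$$
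The function $\chi=E[U_n(R_ne^{itG_n})\mid X_1,\dots,X_b]$ is bounded, and $\mathcal I(\chi)=O(1)$ by (A2). The second formula for $\mathcal I$ gives $\mathcal I(e^{itG_n}\bar\chi)=O(1)$. By (A2), $\|R_n^{[k]}\|_2\to0$ for every $k\ge0$. Splitting the Hoeffding expansion at order $L$, we get
$$\|U_n(R_ne^{itG_n})\|_2^2=E[R_ne^{itG_n}\bar\chi]\le o(1)+CL^{-1/2}.$$
Let $L\to\infty$. ∎

### A.5. Proof of Theorem 1 from section 2.2

(i) Work along a subsequence given by Lemma 5, and put $s^2=\sum_ks_k^2$. By Lemma 6 and (A13), $c_n\Rightarrow\mathcal N(a,s^2)$. Also $(c_n,V_{n,k})$ has a normal limit with covariance $s_k^2$. The relation $K=H*\mathcal N(a,s^2)$ determines $a$ and $s^2$, so the whole sequence $c_n$ converges.

Define
$$G_{n,k}=\frac{(n)_k}{(b)_k}\Sigma(\psi_{n,k};[b]),\qquad\sigma_k^2=\rho^{-k}s_k^2.$$
Then $U_nG_{n,k}=V_{n,k}$ and $EG_{n,k}^2\to\sigma_k^2$. By Lemma 6, $G_{n,k}\Rightarrow\mathcal N(0,\sigma_k^2)$. Degeneracy, symmetry and (A1) give
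$$E[e^{itS_n}G_{n,k}]=\frac{(n)_k}{(b)_k}E[V_{n,k}\,U_ne^{itS_n}]\longrightarrow it\,h(t)e^{ita-s^2t^2/2}\sigma_k^2.$$
Summing over $k\le L$ and using the Cauchy–Schwarz inequality,
$$|t\,h(t)|e^{-s^2t^2/2}\sum_{k\le L}\sigma_k^2\le\Big(\sum_{k\le L}\sigma_k^2\Big)^{1/2}.$$
Taking $t=t_0$ shows that $\sum_k\sigma_k^2<\infty$. If $L_n\to\infty$ slowly enough, $G_n=\sum_{k\le L_n}G_{n,k}$ is therefore Gaussian with spectrum $(\sigma_k^2)$, and $c_n=a+U_nG_n+o_P(1)$.

Put $Z_n=S_n-G_n$ and $\zeta(t)=h(t)e^{ita+vt^2/2}$. By (A1) and Lemma 7(a), $U_n(e^{itS_n}-\zeta(t)e^{itG_n})\to0$ in probability. Multiplying by $e^{-itG_n}$ inside the average, Lemma 7(b) gives $U_ne^{itZ_n}\to\zeta(t)$ in probability. By (A2), $Z_n$ is noise sensitive. Since $\zeta$ is continuous, $Z_n$ also converges in law.

(ii) Let $\zeta$ be the characteristic function of $Q$. By (A2), $U_n(e^{itZ_n}-\zeta(t))\to0$ in probability. Lemma 7 gives
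$$U_ne^{itS_n}=\zeta(t)e^{itU_nG_n-vt^2/2}+o_P(1).$$
This is (A1) with the law $H$ stated in (2). The other claims follow from Lemma 7(a) and by taking expectations. ∎

### A.6. Proof of Theorem 2 from section 2.3

Write $X_i=(X_i',X_i'')$. The fractional parts $W_I$ of $\sum_{i\in I}X_i''$ are uniform and pairwise independent. Suppose that $\pi_I$ is a probability law depending symmetrically on $(X_i')_{i\in I}$. Let $S_n(I)$ be its quantile of order $W_I$, and take $\theta=0$ and $T_b=S_n/\tau_b$. By pairwise independence,
$$U_n\phi(S_n)-q^{-1}\sum_I\int\phi\,d\pi_I\longrightarrow0\quad\text{in }L^2,\tag{A16}$$
whenever $\int|\phi|^2d\pi_I$ is uniformly bounded.

In both parts $\rho\ge1/2$, so $\vartheta=1-1/\rho$ lies in $[-1,0)$. For $x\ge0$, let $j_I(x)$ and $k(x)$ count the indices with $X_i'\le x/b$ in $I$ and in $[n]$ respectively. Then $k(x)$ is asymptotically Poisson with mean $x/\rho$. The binomial approximation of the hypergeometric law gives
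$$q^{-1}\sum_I\vartheta^{j_I(x)}=(1-\rho+\rho\vartheta)^{k(x)}+o_P(1)=1\{k(x)=0\}+o_P(1).\tag{A17}$$

(i) Choose $a\ne0$ with $H_a\ge(1-\rho)H$, and put
$$\pi_I=(1-\vartheta^j)H_a+\vartheta^jH,\qquad j=j_I(1).$$
The measure $(1-w)H_a+wH$ is nonnegative at $w=1$. At $w=\vartheta$ it equals $(H_a-(1-\rho)H)/\rho$, which is also nonnegative. As $\vartheta^j\in[\vartheta,1]$, $\pi_I$ is a probability law. By (A16) and (A17), **B3** holds with $c_n=a1\{k(1)\ge1\}$, which has a nondegenerate two-point limit. Taking expectations in (A1) gives **B1**.

(ii) After a translation, $\nu$ is supported in $[0,d]$, with right endpoint $d$. Put $\ell(u)=-\rho\log\nu((u,\infty))$ for $0\le u<d$. Let $f$ be the centered logistic density with scale $\beta=2(d+1)$, so that $|f'|\le f/\beta$. Let $\pi_I$ have density
$$f(x)-\int_0^d\vartheta^{j_I(\ell(u))}f'(x-u)\,du.$$
The integral term has total mass 0 and modulus at most $(e^{d/\beta}-1)f(x)\le f(x)$. So this is a probability density bounded by $2f$.

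The set $\{u\in[0,d):k(\ell(u))=0\}$ is an initial interval, possibly empty. Call its length $c_n^*$. Since $\Pr(k(\ell(u))=0)\to\nu((u,\infty))$, we have $c_n^*\Rightarrow\nu$. By (A17) and dominated convergence, the average of the densities is within $o_P(1)\,f(x)$ of
$$f(x)-\int_0^{c_n^*}f'(x-u)\,du=f(x-c_n^*),$$
uniformly in $x$. Applying (A16) to $\phi(x)=x$ gives $c_n=U_nS_n=c_n^*+o_P(1)$. Applying it to $e^{itx}$ gives (A1), hence **B3** and **B1**. ∎

### A.7. Proof of Theorem 3 from section 2.3

Choose $R$ with $H(|x|\ge R)<(1-\rho)/40$. By Lemma 1(a) and (A6), there are events $\Omega_n$, of probability tending to 1, on which $\mu_Y$ and all the $\mu_{Y\setminus y}$ give mass at least $0.9$ to $[c_n-R,c_n+R]$. Here we use that the total mass of $\mu_{Y\setminus y}$ is $\Pr(\mathrm{Bin}(N-1,p)\ge b\mid N)$, which tends to 1.

For a measure $\mu$ of mass at most 1, let $x_\mu$ be the zero of the strictly decreasing function
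$$\Psi_\mu(x)=\int\tanh(u-x)\,\mu(du)-\tfrac14\tanh x.$$
On $\Omega_n$, the zeros for $\mu_Y$ and all the $\mu_{Y\setminus y}$ are within $R+1$ of $c_n$, because $0.9\tanh1>0.1+0.25$.

Fix $L$, and let $F(Y)$ be $x_{\mu_Y}$ clipped to $[-L,L]$. If $F(Y)\ne F(Y\setminus y)$, the interval between them lies between the two zeros. Hence
$$|\nabla_yF|\le\frac{|\Psi_{\mu_Y}(F(Y))-\Psi_{\mu_{Y\setminus y}}(F(Y))|}{\min|\Psi'_{\mu_{Y\setminus y}}|},$$
where the minimum is over that interval. The denominator is always at least $\frac14\cosh^{-2}L$. On $\Omega_n$ it is at least $0.9\cosh^{-2}(2R+1)$. For each $Y$, apply Lemma 1(b) to $\phi=\tanh(\cdot-F(Y))$. It gives $\|\nabla F\|\le C_L$ always, and $\|\nabla F\|\le C$ on $\Omega_n$, with $C$ independent of $L$.

We use the logarithmic Sobolev inequality of Wu (2000), in the form of Bachmann and Peccati (2016, Proposition 3.1). With $\operatorname{Ent}(W)=E[W\log W]-EW\log EW$, it states that
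$$\operatorname{Ent}(e^{\xi F})\le E\Big[e^{\xi F}\sum_{y\in Y}\big(e^{-\xi\nabla_yF}-1+\xi\nabla_yF\big)\Big].$$
The right side is at most $C^2\xi^2e^{C|\xi|}Ee^{\xi F}+o(1)$.

Let $\nu$ be a subsequential limit law of $c_n$, and let $(F_L,c)$ be a further joint limit of $(F,c_n)$. The entropy bound passes to $F_L$ without the $o(1)$. Integrating it by Herbst's argument gives
$$\log Ee^{\xi(F_L-EF_L)}\le C^2\xi^2e^{C|\xi|}.$$
The variable $F_L$ is within $R+1$ of $c$ clipped to $[-L,L]$. So the $F_L$ are tight with bounded variances, and their means are bounded. Letting $L\to\infty$, Fatou's lemma shows that $\nu$ has all exponential moments.

The characteristic function of $\nu$ is thus entire, and $K=H*\nu$ determines it near 0. Hence $\nu$ does not depend on the subsequence. ∎

### A.8. Proofs of Corollaries 1 and 2 from section 3

*Corollary 1.* Here $\nu$ is a rescaled copy of $K$. By Theorem 3, $K$ has all exponential moments, and so does its factor $H$. The pair $(\rho,H)$ is rigid, and Theorem 1(i) applies. In particular $\nu$ is normal, hence so is $K$. ∎

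*Corollary 2.* (i) Theorem 3 gives $\widehat K(t)=\widehat K(\kappa t)\widehat\nu(t)$ for the characteristic functions. If $\kappa>1$, then $|\widehat K(t)|\ge|\widehat K(t/\kappa^j)|\to1$, so $K$ would be degenerate. If $\kappa=1$, then $\nu=\delta_0$, and (A1) and (A2) show that $S_n$ is noise sensitive.

If $\kappa<1$, then $K$ is the law of $\sum_{j\ge0}\kappa^jc^{(j)}$, with $c^{(j)}$ i.i.d. of law $\nu$. So $K$ and $H$ have all exponential moments, and the pair is rigid. By Theorem 1, $\nu$ is normal, hence so is $K$. Denoting the variance of $K$ by $V$, (2) gives
$$(1-\kappa^2)V=\sum_k\rho^k\sigma_k^2\le\rho\sigma^2\le\rho V.\tag{A18}$$

(ii) If $\kappa^2=1-\rho$, equality in (A18) forces $\sigma_1^2=\sigma^2=V$. Then $Q$ is the point mass at the mean $m$ of $K$, and $S_n=m+G_n^{[1]}+o_P(1)$ along the subsequence. It follows that
$$\inf_\psi\Big\{E\min\Big(1,\Big|S_n-m-\sum_{i\le b}\psi(X_i)\Big|\Big)+|bE\psi(X_1)^2-V|\Big\},$$
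taken over centered square integrable $\psi$, tends to 0 along a further subsequence of every subsequence. So it tends to 0, which gives the expansion. Lindeberg's condition follows from Feller's theorem.

Conversely, such an expansion has the form (1) with $Z_n=m+o_P(1)$. Theorem 1(ii), with $a=(1-\sqrt{1-\rho})m$, shows that $\sqrt{1-\rho}$ is valid. ∎
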